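# Convergence and Divergence of Constrained Linear-Quadratic Model Predictive Control under Fast Sampling

Claude

*Autonomous unpublished manuscript*

Abstract— **For a class of linear-quadratic (LQ) problems with mixed state-control constraints, the optimal controls of the zero-order-hold discretization are known to converge uniformly as the sampling interval tends to zero. We ask whether the closed-loop trajectories of the resulting model predictive controller converge as well. They need not. We construct a problem with positive definite weights, constraints that are feasible at every state, and sampled closed loops that are globally exponentially stable uniformly in the small sampling interval, whose trajectories have no limit for almost every initial state in an open set. The cause is that the continuous-time receding-horizon equation can have several solutions. This already happens for a double integrator with one input bound and one soft constraint. We also give a linear-algebraic condition that ensures convergence. For a system of constraints that is feasible at every state, the condition is necessary and sufficient if convergence is required for all plants, all admissible weights and all additional, possibly time-varying, input constraints.**

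## I. INTRODUCTION

A model predictive controller solves a discretized optimal control problem, applies the first control value for one sampling interval, and then solves the problem again on a shifted horizon [15]. Refining the grid therefore raises two questions: whether each computed plan converges, and whether the trajectory of the plant converges.

For LQ problems with mixed polyhedral constraints, Han, Camlibel, Pang and Heemels [10], [11] answered the first question affirmatively. In place of linear independence of the active constraints, as used for instance in [3], they impose a dual condition. This condition admits the exactly penalized soft constraints that are common in model predictive control (MPC) [13]. The present paper treats the second question, for the same problems and the same discretization.

The available results suggest a positive answer. For a fixed grid the MPC law is continuous and piecewise affine [1]. Under pure control constraints, regular continuous-time optimal feedbacks are obtained in [5], [8], and MPC with a fixed final time is shown in [4] to approximate the optimal feedback. The effect of fast sampling on stability and performance is studied in [7], [17]. Discontinuous and nonrobust MPC laws occur for nonlinear plants [6], [9]. For linear MPC in discrete time, Löfberg [14] proves that global stability is undecidable, which is a different kind of obstruction. We know of no earlier example of a strictly convex LQ problem whose receding-horizon closed loop is nonunique, or whose sampled closed loops diverge under refinement.

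We give such examples and identify the constraints that allow them. It is classical that Euler polygons for a suitably chosen continuous vector field can have different limits along different sequences of grids [2, Chapter 1]. Here the vector field cannot be chosen freely. It has to come from a convex, time-invariant LQ problem, and the perturbation that selects a solution has to be produced by the controller itself.

## II. THE RECEDING-HORIZON PROBLEM

Fix a horizon $T>0$ and put
$$\ell(x,u)\triangleq\tfrac12x^TPx+x^TQu+\tfrac12u^TRu,\qquad U(x)\triangleq\{u\mid Cx+Du+f\ge0\}.$$

*Problem 2.1:* Given $\xi\in\mathbb R^n$,
$$\begin{aligned}&\text{minimize}\quad \tfrac12x(T)^TSx(T)+\int_0^T\ell(x,u)\,dt\\&\text{subject to}\quad x(0)=\xi,\quad \dot x=Ax+Bu,\quad u\in U(x)\ \text{ a.e.}\end{aligned}\tag{1}$$

Let $h=T/N$ with $N$ a positive integer, and let $A_h\triangleq e^{Ah}$, $\Gamma_h\triangleq\int_0^he^{As}ds$ and $B_h\triangleq\Gamma_hB$. The discretization of [10] is
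$$\begin{aligned}&\text{minimize}\quad \tfrac12x_N^TSx_N+h\sum_{i=0}^{N-1}\ell(x_i,u_i)\\&\text{subject to}\quad x_0=\xi,\quad x_{i+1}=A_hx_i+B_hu_i,\quad u_i\in U(x_{i+1}).\end{aligned}\tag{2}$$
We call its solution the *plan*, and write $\kappa_h(\xi)\triangleq u_0$. The *sampled loop* $z^h(\cdot\,;\xi)$ is defined by $z^h(0)=\xi$ and
$$\dot z^h(t)=Az^h(t)+B\kappa_h(z^h(kh)),\qquad kh<t<(k+1)h.$$
Let $\kappa(\xi)$ be the initial value of the optimal control of (1), which will be seen to be continuous in time. The *limit equation* is
$$\dot z=Az+B\kappa(z),\qquad z(0)=\xi.\tag{3}$$
Convergence of trajectories means uniform convergence on bounded time intervals as $N\to\infty$.

### A. Model assumptions

We write $\|\cdot\|$ for the Euclidean norm, $y_+\triangleq\max(y,0)$, and $\mathbf 1$ for a vector of ones. The letter $c$ denotes positive constants independent of $h$ and of the initial state. Let $\mathcal R$ be the reachable subspace of $(A,B)$ and $\Pi$ the orthogonal projector onto it. An *active set* is the set $J$ of constraints that hold with equality at some pair $(x,u)$ with $u\in U(x)$. The corresponding rows of $C$ and $D$ form $C_J$ and $D_J$.

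We use two assumptions of [10] and keep their labels:

(A) $S$ and $\Xi\triangleq\begin{bmatrix}P&Q\\Q^T&R\end{bmatrix}$ are symmetric positive semidefinite, and $R$ is positive definite;

(C) if $D^T\mu=0$ and $\mu\ge0$, then $\Pi C^T\mu=0$.

Let $X\triangleq\{x\mid U(x)\neq\emptyset\}$. By Farkas' lemma, (C) implies $X+\mathcal R=X$, and (C) holds whenever $X=\mathbb R^n$. Since the loop runs forever, we replace the feasibility assumption (B) of [10] by the requirement that $\xi$ belong to
$$X_\infty\triangleq\{\xi\mid e^{At}\xi\in X\text{ for all }t\ge0\}.$$
Under (C), this closed set is invariant under every input.

The condition that governs the closed loop is obtained from (C) by restricting it to active sets and dropping the sign constraint:

(D) if $J$ is an active set and $D_J^T\nu=0$, then $\Pi C_J^T\nu=0$.

It holds if $C=0$, or if every $D_J$ has full row rank.

Under (A) and (C) we establish three things: (a) the sampled loops accumulate only at solutions of (3), and converge if (D) holds; (b) without (D), uniqueness can fail in the plane, and convergence can fail on a set of positive measure for a stabilizing design; (c) in the sense of Theorem 5.2, (D) cannot be weakened. The main contributions are (b) and (c). The proof of (a) combines the compactness method of [10] with a standard monotonicity argument.

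## III. CONVERGENCE ANALYSIS

### A. Parametric quadratic programs: A review

We use two facts. First, the distance from a point to a nonempty polyhedron is at most a constant times the residual of the defining system, with a constant that depends only on the matrix [12]. Second, a single-valued map on a convex set is Lipschitz if its graph is a finite union of polyhedra [16].

For $x\in X$, let $\pi(x,g)$ minimize $\frac12u^TRu+g^Tu$ over $U(x)$. Then $u=\pi(x,g)$ if and only if some multiplier $\mu$ satisfies
$$Ru+g=D^T\mu,\qquad 0\le\mu\perp Cx+Du+f\ge0.\tag{4}$$
By the second fact, $\pi$ is Lipschitz. The first fact, applied to the cone in (C), gives
$$\|\Pi C^T\mu\|\le c\|D^T\mu\|\qquad\text{for all }\mu\ge0.\tag{5}$$
Applying it again for each possible support, we can replace a multiplier in (4) by one with the same $D^T\mu$ and $\Pi C^T\mu$ and with $\|\mu\|\le c\|D^T\mu\|$.

Under (D), the vector $\Pi C^T\mu$ is the same for all multipliers in (4). It is therefore a Lipschitz function of $(x,g)$.

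### B. The convergence theorem

The Karush-Kuhn-Tucker (KKT) conditions of (2) state that $u_i=\pi(x_{i+1},g_i)$ with a multiplier $\mu_i$, where
$$\begin{aligned}g_i&=Q^Tx_i+h^{-1}B_h^T\lambda_i,\\ \lambda_i&=A_h^T\lambda_{i+1}+h(Px_{i+1}+Qu_{i+1}-C^T\mu_i)\quad(i\le N-2),\\ \lambda_{N-1}&=Sx_N-hC^T\mu_{N-1}.\end{aligned}\tag{6}$$

*Proposition 3.1:* Let (A) and (C) hold. For all small $h$ and all $\xi\in X_\infty$, problem (2) has a unique solution. Multipliers can be chosen so that $x_i,u_i,\lambda_i,\mu_i$ and the difference quotients of $x_i,u_i,\lambda_i$ are bounded by $c(1+\|\xi\|)$.

In particular, the minimal residual by which (2) is relaxed in [10] is zero for these $h$ and $\xi$.

*Proof.* For $x\in X_\infty$ and small $h$, the map $u\mapsto\pi(A_hx+B_hu,0)$ is defined everywhere and has Lipschitz constant at most $1/2$. Its fixed point has norm at most $c(1+\|x\|)$. Using this control at every step gives a feasible point of cost at most $c(1+\|\xi\|)^2$.

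Put $\tilde u\triangleq u+R^{-1}Q^Tx$. The sequences $(\tilde u_i)$ parametrize the trajectories, and $2\ell(x,u)\ge\tilde u^TR\tilde u$. Hence the solution exists, is unique, and satisfies $h\sum\|\tilde u_i\|^2\le c(1+\|\xi\|)^2$. Gronwall's inequality bounds $x_i$.

Since $B_h^T=B_h^T\Pi$, we have
$$\|u_i\|+\|D^T\mu_i\|\le c(1+\|\xi\|+\|\Pi\lambda_i\|).$$
Multiply the recursion in (6) by $\Pi$, and use $\Pi A_h^T=\Pi A_h^T\Pi$ and (5). Gronwall's inequality, applied backward, bounds $\Pi\lambda_i$, and thus $u_i$ and $D^T\mu_i$.

Now replace each $\mu_i$ as described after (5), and recompute $\lambda_i$ from (6). This leaves $\Pi\lambda_i$ and $g_i$ unchanged and bounds $\mu_i$ and $\lambda_i$. The recursions then bound the difference quotients of $x_i$ and $\lambda_i$, and the Lipschitz continuity of $\pi$ bounds those of $u_i$. ∎

*Theorem 3.1:* Let (A) and (C) hold, and let $\xi_h\to\xi$ in $X_\infty$.

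(a) The law $\kappa$ is well defined, continuous and of at most linear growth on $X_\infty$, and $\kappa_h\to\kappa$ uniformly on bounded subsets. The family $z^h(\cdot\,;\xi_h)$ is relatively compact, and its accumulation points as $h\to0$ solve (3).

(b) If (D) holds too, then (3) has exactly one solution, and $z^h(\cdot\,;\xi_h)$ converges to it.

*Proof.* (a) By Proposition 3.1, every sequence of step sizes has a subsequence along which the interpolants of $x_i,u_i,\lambda_i$ converge uniformly and those of $\mu_i$ converge weakly in $L^2$. The limit $(x,u)$ is Lipschitz and feasible for (1). It satisfies (4) almost everywhere with $g=Q^Tx+B^T\lambda$, and
$$-\dot\lambda=A^T\lambda+Px+Qu-C^T\mu,\qquad\lambda(T)=Sx(T).\tag{7}$$
Complementarity passes to the limit in the form $\int\mu^T(Cx+Du+f)\,dt=0$.

Let $(x',u')=(x+\Delta x,u+\Delta u)$ be any feasible pair. Integration by parts shows that its cost exceeds that of $(x,u)$ by
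$$\tfrac12\Delta x(T)^TS\Delta x(T)+\int_0^T\big[\ell(\Delta x,\Delta u)+\mu^T(Cx'+Du'+f)\big]dt.$$
Thus $(x,u)$ is the unique solution of (1), and $\kappa_h(\xi_h)\to\kappa(\xi)$.

As $\xi_h\to\xi$ was arbitrary, $\kappa$ is continuous and the convergence is uniform on bounded sets. The bound $\|\kappa_h(x)\|\le c(1+\|x\|)$ makes the sampled loops uniformly Lipschitz on bounded intervals. The remaining claims follow from the Arzelà-Ascoli theorem.

(b) Let $\Delta$ now denote differences between the above limits for two initial states with $\Delta\xi\in\mathcal R$. By (4) and (7),
$$\frac d{dt}\Delta\lambda^T\Delta x=-2\ell(\Delta x,\Delta u)+\Delta\mu^T(C\Delta x+D\Delta u)\le-2\ell(\Delta x,\Delta u).$$
Hence $2\int\ell(\Delta x,\Delta u)\,dt\le\|\Pi\Delta\lambda(0)\|\,\|\Delta\xi\|$, and so
$$\max_t\|\Delta x\|^2\le c\,\|\Delta\xi\|\big(\|\Delta\xi\|+\|\Pi\Delta\lambda(0)\|\big).$$
Under (D), both $u$ and $\Pi C^T\mu$ are Lipschitz functions of $(x,B^T\Pi\lambda)$. Projecting (7) therefore gives $\max_t\|\Pi\Delta\lambda\|\le c\max_t\|\Delta x\|$. Both maxima are thus at most $c\|\Delta\xi\|$, and so is $\|\Delta u(0)\|$.

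This shows that $\kappa$ is uniformly Lipschitz along the cosets of $\mathcal R$. Two solutions of (3) differ at each time by an element of $\mathcal R$, so they coincide by Gronwall's inequality. Convergence follows from (a). ∎

## IV. NONUNIQUENESS IN THE PLANE

In all examples $T=1$, so $h=1/N$. They are built on the double integrator
$$\dot p=v,\qquad\dot v=u,\qquad u\ge0,$$
with a soft constraint $y\le0$ on the output $y\triangleq p-v+\varepsilon$, where $\varepsilon\ge0$ is a constant offset. The impulse response of $y$ at lag $s$ is $s-1$. A control applied now thus lowers $y$ within the horizon and raises it beyond. We show that this effect amplifies any small violation.

### A. Key bounds for a model program

Given $(p_0,v_0)=(p,v)$, the *model program* is to minimize over $u_i\ge0$ the function
$$\Phi(u)\triangleq h\sum_{i=0}^{N-1}\big[\tfrac12u_i^2+(y_{i+1})_+\big]+\beta(v_N-p_N)+G(u),\tag{8}$$
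where $2\le\beta\le3$ and
$$G(u)\triangleq h\sum_{i=0}^{N-1}\big[\psi(y_{i+1})+q(p_i,v_i,\varepsilon)\big]+\bar q(p_N,v_N,\varepsilon).$$
Here $q$ and $\bar q$ are fixed positive semidefinite quadratic forms. The function $\psi$ is fixed, convex and piecewise quadratic with finitely many pieces, and $\psi(0)=\psi'(0)=0$.

With $t_i\triangleq ih$, $m_j\triangleq(j+\frac12)h$ and $\delta\triangleq p+\varepsilon$, exact integration gives
$$\begin{aligned}y_i&=\delta-(1-t_i)v-h\sum_{j<i}(1-t_i+m_j)u_j,\\ v_N-p_N&=-p+h\sum_jm_ju_j.\end{aligned}\tag{9}$$
All the weights $1-t_i+m_j$ lie in $(0,1)$.

*Proposition 4.1:* There is $\theta_0\in(0,1/5)$, depending only on $\psi,q,\bar q$, with the following property. If $p\ge0$, $\delta>0$,
$$\theta\triangleq\max(\delta^{1/4},h^{1/2})\le\theta_0\qquad\text{and}\qquad0\le v\le\frac{\delta}{10\theta},$$
then the minimizer of (8) satisfies $u_0\ge\delta/(10\theta^2)$.

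*Proof.* Put $\Lambda\triangleq\delta/\theta^2$ and $M\triangleq h\sum u_j$. The hypotheses give
$$\Lambda\le\theta^2,\qquad h\Lambda\le\delta,\qquad\Lambda^2\le\delta,\qquad\delta+v\le\theta\Lambda.$$
By (9), $\frac12M^2-\beta p\le\Phi(u)\le\Phi(0)\le c\theta^4-\beta p$. Hence $M\le c\theta^2$.

The numbers $\varepsilon,|p_i|,|v_i|,|y_i|$ are at most $\delta+v+M$. For small $\theta_0$, the function $G$ is therefore differentiable at the minimizer, and
$$|h^{-1}\partial G/\partial u_j|\le\eta\triangleq c(\delta+v+M).$$
Optimality provides $\sigma_i\in[0,1]$, equal to $1$ when $y_i>0$, such that
$$u_j=\big(k_j-h^{-1}\partial G/\partial u_j\big)_+,\qquad k_j\triangleq h\sum_{i=j+1}^N(1-t_i+m_j)\sigma_i-\beta m_j.$$
Since $h\sum\sigma_i\le1$ and $\beta\ge2$, we have $k_j\le k_0-jh$. Also $k_0\le u_0+\eta$. With $W\triangleq u_0+2\eta$ it follows that $u_j\le(W-jh)_+$, and hence
$$M\le hW+\tfrac12W^2.\tag{10}$$

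Suppose that $u_0<\Lambda/10$. Then $W\le c\theta^2$, so (10) gives $M\le c\theta^2W$. Consequently
$$W\le\Lambda/10+c(\theta\Lambda+\theta^2W),$$
and $W\le\Lambda/5$ if $\theta_0$ is small. This yields $\eta\le\theta^2/10$ and, by (10), $M\le\delta/5+\delta/50<\delta/4$.

By (9), $y_i>0$ whenever $1-t_i\le5\theta$. Let $l\triangleq\lfloor5\theta/h\rfloor$, so that $l<N$ and $lh\ge4\theta$. Then
$$u_0\ge k_0-\eta\ge\tfrac12(lh)^2-\tfrac32h-\eta\ge6\theta^2>\Lambda,$$
a contradiction. ∎

*Proposition 4.2:* Let $h\le\theta_0^2$. Run the sampled loop of the model program from a state with $p,v\ge0$ and $\delta(0)>0$. If $0<\bar\delta\le\theta_0^4$, then $\delta(t)\ge\bar\delta$ for all
$$t\ge82\,\bar\delta^{1/4}+13\,h^{1/2}\big(1+|\log_2\delta(0)|\big).$$

*Proof.* Since $u\ge0$, both $v$ and $\delta$ are nondecreasing. Suppose that $\delta\ge\alpha$ at some sampling time, where $0<\alpha<\bar\delta$, and put $\theta_\alpha\triangleq\max(\alpha^{1/4},h^{1/2})$.

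The quotients $\delta/\theta$ and $\delta/\theta^2$ increase with $\delta$. So, as long as $\delta\le\bar\delta$ and $v\le\alpha/(10\theta_\alpha)$, Proposition 4.1 gives $u_0\ge\alpha/(10\theta_\alpha^2)$. Unless $\delta$ has reached $\bar\delta$, we thus have $v\ge\alpha/(10\theta_\alpha)$ within time $\theta_\alpha+h$. After a further time of at most $10\theta_\alpha+h$, there is a sampling time with $\delta\ge2\alpha$.

Each doubling therefore takes at most $13(\alpha^{1/4}+h^{1/2})$. Sum over the levels $\alpha=2^k\delta(0)<\bar\delta$ and use $13/(1-2^{-1/4})<82$. ∎

### B. The planar example

*Problem 4.1:*
$$\begin{aligned}&\text{minimize}\quad\tfrac12\big(v(1)-p(1)+2\big)^2+\tfrac12\int_0^1(u^2+w^2)\,dt\\&\text{subject to}\quad\dot p=v,\quad\dot v=u,\quad u\ge0,\quad w\ge1,\quad w\ge1+p-v.\end{aligned}$$

In the state $x=(p-2,v)$, this has the form (1). It satisfies (A) and (C), the plant is controllable, and $X=\mathbb R^2$.

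*Theorem 4.1:* For Problem 4.1, the point $(p,v)=(0,0)$ is an equilibrium of every sampled loop and of (3). Let $\delta_h>0$ satisfy $\delta_h\to0$ and $h^{1/2}\log\delta_h\to0$. Then every accumulation point of the sampled loops started at $(\delta_h,0)$ is a solution of (3) that starts at this equilibrium and satisfies
$$p(t)\ge\min(t/82,\theta_0)^4\qquad(t\ge0).$$
In particular, (3) has solutions that leave the equilibrium at any prescribed time.

*Proof.* In (2) we may eliminate $w_i=1+(y_{i+1})_+$. Up to a constant, what remains is (8) with $\varepsilon=0$, $\beta=2$, $\psi(y)=\frac12y_+^2$, $q=0$ and $\bar q=\frac12(v-p)^2$.

From $(0,0)$, every term of (8) is nonnegative by (9) and vanishes at $u=0$. This gives the equilibrium. The lower bound follows from Proposition 4.2 and Theorem 3.1(a). As (3) is autonomous, the departure can be delayed arbitrarily. ∎

Thus an initial error as small as $\exp(-h^{-1/3})$ changes the trajectory by an amount that does not vanish with $h$.

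## V. DIVERGENCE ANALYSIS

Theorem 4.1 perturbs the initial state. We now let the controller generate the perturbation, then pass to an open set of initial states, and finally make the design stabilizing.

### A. A perturbation that depends on the parity of $N$

*Problem 5.1:* The state is $x=(p,v,r,\tau,\omega)$ and the inputs are $u,w,a^0,a^1,a^2$. The dynamics and constraints are
$$\dot p=v,\quad\dot v=u,\quad\dot r=a^0-2a^1+a^2,\quad\dot\tau=\omega,\quad\dot\omega=0,$$
$$u\ge0,\qquad w\ge(p-v+r-\omega/4)_+,\qquad a^j\ge(\tau-j\omega/2)_+\quad(j=0,1,2).$$
For a constant $K\ge1$, the weights are given by
$$2\ell=\|x\|^2+u^2+(w+\omega)^2+\sum_j(a^j+K\omega)^2,\qquad x^TSx=\|x\|^2+(v-p+8r)^2.$$

*Problem 5.2:* Put $\chi\triangleq(p,v,r)$. Extend Problem 5.1 by inputs $b\in\mathbb R^3$ and $s^1,s^2\in\mathbb R$. Add $b$ to $\dot\chi$, impose $s^1\ge\|\chi\|_\infty$ and $s^2\ge\|b\|_\infty$, and add to $2\ell$ the terms
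$$\|b\|^2+\big(s^1-K(\tau+2\omega)\big)^2+\big(s^2+K(\tau+2\omega)\big)^2.$$

Both problems have the form (1), with $f=0$, $X=\mathbb R^5$, and $\Xi$ and $S$ positive definite. Their sampled loops are positively homogeneous in $\xi$. We take $\omega=1$ in this subsection and the next, so that $\tau$ is a clock.

We always eliminate $w,s^1,s^2$ by minimization. The additional cost of stage $i$ in Problem 5.2 is then $h/2$ times
$$\|b_i\|^2+\big(\|\chi_{i+1}\|_\infty-K(\tau_i+2)\big)_+^2+\big(\|b_i\|_\infty+K(\tau_i+2)\big)_+^2.\tag{11}$$

*Lemma 5.1:* There is $K$ such that, for all $h$ and all initial states with $\|\chi_0\|_\infty\le1$, the plan of Problem 5.1 has $a_i^j=(\tau_{i+1}-j/2)_+$. If also $\tau_0\ge-1$, then Problem 5.2 has the same plan, with $b=0$.

*Proof.* Fix $b=0$ and fix $a$ at its lower bound. Then $r_{i+1}=r_i+hH(\tau_{i+1})$, where
$$H(\tau)\triangleq\tau_+-2(\tau-\tfrac12)_++(\tau-1)_+=\big(\tfrac12-|\tau-\tfrac12|\big)_+.$$
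Minimize the cost of Problem 5.1 over $u$. The minimizer does not depend on $K$. Comparison with $u=0$ bounds $h\sum u_i^2$, and hence every $\chi_i$, by an absolute constant.

Near this point, the $\chi$-dependent cost terms of Problem 5.1 are Lipschitz in $(a,b)$ for the norm $h\sum(\|a_i\|_1+\|b_i\|_\infty)$, again with an absolute constant. If $\tau_0\ge-1$ and $K$ is large, the middle term of (11) vanishes nearby. Under a feasible change of $(a,b)$, the other terms containing $K$ increase by at least $K$ times the norm of the change. For large $K$ the point is therefore a local minimizer, and by convexity a global one. ∎

Fix such a $K$.

*Proposition 5.1:* There is $\delta_*\in(0,1)$ such that the following holds for all large $N$. Start the sampled loop of Problem 5.1 or 5.2 with $\chi=0$ and $\tau\in[-1,0]$, and let $\gamma$ be the fractional part of $N\tau$.

(a) If $N$ is even, then $p=v=0$ and $0\le r\le1/4$ for all time.

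(b) If $N$ is odd and $H(\gamma)\ge3/8$, then $\max(p,v)\ge\delta_*$ at some sampling time at which $\tau\le3$. At the sampling times before the first such time, $\|\chi\|_\infty\le1$.

*Proof.* While $\|\chi\|_\infty\le1$, Lemma 5.1 applies. Both in the plans and in the loop, $r$ then increases from $0$ toward
$$\Sigma\triangleq h\sum_{k\in\mathbb Z}H\big((k+\gamma)h\big),$$
and equals $\Sigma$ at the grid points with $\tau\ge1$.

For a continuous, compactly supported function that is affine between the points of $h\mathbb Z$, such a sum equals the integral, whatever $\gamma$ is. If $N$ is even, $H$ is such a function. If $N$ is odd, $H$ is such a function plus the small hat $hH(\tau/h-(N-1)/2)$, which has integral $h^2/4$ and contributes $h^2H(\gamma)$ to the sum. Therefore
$$\Sigma=\tfrac14\quad(N\text{ even}),\qquad\Sigma=\tfrac14+h^2\big(H(\gamma)-\tfrac14\big)\quad(N\text{ odd}).$$

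(a) Consider a plan starting with $p=v=0$. We have $0\le r_i\le1/4$, and $v_N-p_N\ge0$ for every $u\ge0$. So $u=0$ minimizes each cost term separately, and the claim follows by induction.

(b) Here $\varepsilon\triangleq\Sigma-\frac14$ lies in $[h^2/8,h^2/4]$, and $p,v\ge0$ as long as Lemma 5.1 applies. Once $\tau\ge1$, the plan minimizes (8) with $\beta=2$ and
$$\psi=\tfrac12y_+^2,\qquad q=\tfrac12(p^2+v^2),\qquad\bar q=q+\tfrac12(v-p+8\varepsilon)^2.$$
Put $2\delta_*\triangleq\min(\theta_0,1/82)^4$. As long as $\max(p,v)<\delta_*$, we have $\|\chi\|_\infty\le1$.

Suppose this persists up to $\tau=3$. Apply Proposition 4.2 from the first sampling time with $\tau\ge1$, when $\delta\ge h^2/8$. It gives $p+\varepsilon\ge2\delta_*$ after a further time $1+o(1)$. For small $h$ this is a contradiction. ∎

### B. Attraction of an open set

*Proposition 5.2:* There is $\delta_1>0$ such that the following holds for all small $h$. If the sampled loop of Problem 5.2 starts with $\|\chi\|<\delta_1$ and $-6<\tau<-5$, then $\|\chi\|_\infty\le1$ at the sampling times up to $1/2$. Moreover, $\chi=0$ from time $1/2$ up to and including the first sampling time with $\tau\ge-1$.

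*Proof.* Whenever $\tau\le-1$ at the start of a horizon, the constraint on $a$ is $a\ge0$ throughout that horizon. Every cost term is then smallest at $\chi=0$, $(u,a,b)=0$. Hence $\chi=0$, once reached, persists as claimed. Subtract these smallest values, so that all terms are nonnegative.

Consider the first plan, on whose horizon $\tau\le-3$. Let $F_i$ be its cost from stage $i$ on, including the terminal cost. By (11),
$$F_i-F_{i+1}\ge h\big(\|\chi_{i+1}\|_\infty+\tfrac12\|b_i\|^2\big).\tag{12}$$

Suppose $i\le N/2$ and $\chi_i\neq0$ is small. With $(u,a)=0$, choose $b$ to move $\chi$ to zero in $l\triangleq\lceil\|\chi_i\|^{1/2}/h\rceil$ equal steps. This requires $\|b\|\le c\|\chi_i\|/(lh)$, so $w$ and the last term of (11) vanish. The middle term contributes nothing in the final step. By the principle of optimality,
$$F_i\le c\Big(\frac{\|\chi_i\|^2}{lh}+(l-1)h\|\chi_i\|\Big)\le c\|\chi_i\|^{3/2}.\tag{13}$$
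For $i=0$ this shows that $h\sum\|(u_j,a_j,b_j)\|^2$, and hence every $\chi_j$, is small when $\delta_1$ is small. So $F_i\le c\|\chi_i\|^{3/2}$ for all $i\le N/2$.

Together with (12), this gives $F_i-F_{i+1}\ge hF_{i+1}^{2/3}/c$ for $i+1\le N/2$. At most $1+c\alpha^{1/3}/h$ indices $i\le N/2$ can therefore have $F_i\in(\alpha,2\alpha]$. Summing over dyadic $\alpha$, we find an index $i$ with $F_i\le h^4$ and
$$ih\le cF_0^{1/3}+ch|\log h|\le\tfrac14,$$
provided $\delta_1$ and $h$ are small.

By (12), $\|b_i\|\le2h^{3/2}$ and $\|\chi_{i+1}\|_\infty\le h^3$. Change $b_i$, by at most $c\|\chi_{i+1}\|_\infty/h$, so that the next value of $\chi$ is zero, and use $(u,a,b)=0$ afterward. This adds at most $ch^{3/2}\|\chi_{i+1}\|_\infty$ to the cost of $b_i$ and saves at least $h\|\chi_{i+1}\|_\infty$. For small $h$, optimality forces $\chi_{i+1}=0$. The plan thus rests at zero from a time before $1/2$.

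It remains to show that the loop follows this plan. The terminal cost has zero gradient in $\chi$ at $\chi=0$. By convexity, the plan and its tails stay optimal when the terminal cost is deleted. At a later sampling time $t\le1/2$, the cost consists of the remaining stages of the first problem and of further nonnegative terms. These terms vanish if the tail is continued by $(u,a,b)=0$. By uniqueness, the continued tail is the new plan. ∎

### C. A stabilizing design

Let a problem (1) have $f=0$, $X=\mathbb R^n$, and $\Xi$ and $S$ positive definite. For $\varrho>0$, define its *extension* by adding a scalar state $\zeta$ and inputs $\hat b\in\mathbb R^n$, $d\in\mathbb R$:
$$\dot x=Ax+Bu+\hat b,\qquad\dot\zeta=-\zeta,$$
$$Cx+Du+(1+d)\mathbf 1\ge0,\qquad(1+d)\mathbf 1\pm\hat b\ge0.$$
The running and terminal costs are
$$\hat\ell\triangleq\ell+\tfrac12\zeta^2+\tfrac\varrho2\big(\|\hat b\|^2+(d+\zeta)^2\big),\qquad V_f\triangleq\tfrac12x^TSx+\zeta^2.$$
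The extension has positive definite weights and constant vector $\mathbf 1$ in its constraints. It is feasible at every state $z=(x,\zeta)$.

*Proposition 5.3:* For a suitable $\varrho$ and all small $h$, the following statements hold.

(a) The sampled loops of the extension satisfy $\|z^h(t)\|\le ce^{-t/c}\|z^h(0)\|$.

(b) For each bounded set $\mathcal B$ there is $\bar\zeta>0$, independent of $h$, such that one step of the loop maps any $(x,\zeta)\in\mathcal B\times[\bar\zeta,\infty)$ to $(A_hx+B_h\kappa_h(x),e^{-h}\zeta)$. Here $\kappa_h$ is the law of the original problem.

*Proof.* (a) Take $u=0$, $\hat b=-kx$ and $d=k\|x\|$, with $k\ge2\|C\|$. Then
$$\dot V_f+\hat\ell\le\big(\|SA\|+\tfrac12\|P\|-k\lambda_{\min}(S)+\tfrac32\varrho k^2\big)\|x\|^2-(\tfrac32-\varrho)\zeta^2.$$
Choose $k$ large and then $\varrho$ small, so that the right side is at most $-\|z\|^2$. For small $h$, holding this input for one step is feasible and gives $V_f(z^+)-V_f(z)+h\hat\ell\le0$.

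We can now use the shifting argument of [15]. The optimal value $V_h$ of (2) satisfies $V_h\le V_f$, and it decreases along the loop by at least $h\hat\ell\ge h\|z\|^2/c$ per step. The initial state of a plan is bounded by a multiple of its final state and of the $L^2$ norm of its inputs. Since the weights are positive definite, this gives $V_h(z)\ge\|z\|^2/c$.

The estimate follows at the sampling times. It extends between them because the applied input has squared norm at most $cV_h/h$.

(b) Take the plan and the multipliers of the original problem from Proposition 3.1, and set $\hat b_i=0$, $d_i=-1$. The only new KKT conditions ask for vectors $\nu_i^\pm\ge0$ with
$$\nu_i^+-\nu_i^-=h^{-1}\Gamma_h^T\lambda_i,\qquad\mathbf 1^T\mu_i+\mathbf 1^T(\nu_i^++\nu_i^-)=\varrho(\zeta_i-1).$$
Such vectors exist if $\varrho(\zeta_i-1)\ge\|\mu_i\|_1+\|h^{-1}\Gamma_h^T\lambda_i\|_1$. The right side is bounded for $x\in\mathcal B$, and $\zeta_i\ge e^{-T}\bar\zeta$. ∎

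### D. The main divergence theorems

*Theorem 5.1:* There are a problem (1) with six states, a nonempty open set $\Omega\subset\mathbb R^6$ and a number $\delta_*>0$ with the following properties.

(a) $\Xi$ and $S$ are positive definite, $f=\mathbf 1$, and $U(x)\ne\emptyset$ for all $x$. In particular, (A) and (C) hold.

(b) For all small $h$ and all $\xi$, we have $\|z^h(t;\xi)\|\le ce^{-t/c}\|\xi\|$.

(c) For almost every $\xi\in\Omega$, the sampled loops $z^h(\cdot\,;\xi)$ have two accumulation points whose uniform distance on $[0,9]$ is at least $\delta_*$.

(d) For every $\xi\in\Omega$, the limit equation (3) has more than one solution.

*Proof.* Take the extension of Problem 5.2. Statements (a) and (b) have been shown above. Let $\bar\zeta$ correspond to $\mathcal B\triangleq\{\|x\|_\infty\le12\}$ in Proposition 5.3(b), and put
$$\Omega\triangleq\big\{1<\omega<2,\ \ -6<\tau/\omega<-5,\ \ \|\chi\|<\delta_1\omega,\ \ \zeta>e^9\bar\zeta\big\}.$$
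For $\xi\in\Omega$, the $x$-component follows the loop of Problem 5.2 on $[0,9]$ as long as its samples lie in $\mathcal B$. After division by $\omega$, Propositions 5.2 and 5.1 apply in succession. The number $\gamma$ is the fractional part of $N\tau/\omega$, which is the same at all sampling times.

For all large even $N$, the samples stay in $\mathcal B$ up to time $9$, and $p=v=0$ on $[1/2,9]$.

If the initial ratio $\tau/\omega$ is irrational, its odd multiples are dense modulo one. Infinitely many odd $N$ then satisfy $H(\gamma)\ge3/8$. For the large ones among them, $\max(p,v)$ reaches $\omega\delta_*\ge\delta_*$ at a sampling time in $[1/2,9]$, and all earlier samples lie in $\mathcal B$. Theorem 3.1(a) now gives (c).

The two accumulation points solve (3). Any $\xi\in\Omega$ is a limit of points at which (c) holds. Since $\kappa$ is continuous and has at most linear growth, the corresponding pairs of solutions converge along a subsequence. Their limits solve (3) and are still at distance at least $\delta_*$. This proves (d). ∎

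Finally, we determine which constraints can cause divergence. Let
$$U^\circ(x^\circ)\triangleq\{u^\circ\mid C^\circ x^\circ+D^\circ u^\circ+f^\circ\ge0\}$$
be nonempty for every $x^\circ$. We say that a problem (1) is *built on* $U^\circ$ if it satisfies (A), its input splits as $(u^\circ,u')$, and its constraints are
$$u^\circ\in U^\circ(Lx),\qquad C'x+D'u'+f'\ge0,\qquad\text{with }C'\Pi=0,$$
for some matrix $L$. The second group consists of input constraints whose bounds depend only on the uncontrollable part of the state. Every such problem satisfies (C).

*Theorem 5.2:* Let $U^\circ(x^\circ)$ be nonempty for every $x^\circ$. The following statements are equivalent.

(i) For every active set $J$ of $U^\circ$, $(D_J^\circ)^T\nu=0$ implies $(C^\circ_J)^T\nu=0$.

(ii) For every problem built on $U^\circ$ and every $\xi\in X_\infty$, equation (3) has exactly one solution.

(iii) For every problem built on $U^\circ$ and every $\xi\in X_\infty$, the sampled loops $z^h(\cdot\,;\xi)$ converge.

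*Proof.* The matrix $D$ of a problem built on $U^\circ$ is block diagonal, so (i) implies (D). Theorem 3.1 then gives (i)⇒(ii)⇒(iii).

Suppose that (i) fails for a vector $\nu$ and the active set $J$ of a pair $(\bar x,\bar u)$. Let $\bar d$ be a nonzero multiple of $(C_J^\circ)^T\nu$, and define
$$\varphi(y)\triangleq\min\Big\{\tfrac12\big\|u^\circ-\bar u+(D_J^\circ)^T\mathbf 1\big\|^2\ \Big|\ u^\circ\in U^\circ(\bar x+y\bar d)\Big\}.$$
This function is finite, convex and piecewise quadratic with finitely many pieces.

At $y=0$ the minimizer is $\bar u$, and $\mathbf 1+t\nu$ is a multiplier on $J$ for all small $|t|$. Each number $-(\mathbf 1+t\nu)^TC_J^\circ\bar d$ is then a subgradient, so the interval $\partial\varphi(0)$ has positive length. Choose the size and sign of $\bar d$ so that $\partial\varphi(0)=[\alpha,\alpha+1]$ with $\alpha\le0$. Then
$$\varphi(y)=\varphi(0)+\alpha y+y_++\psi(y),$$
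with $\psi$ as in Section IV.

In Problem 5.1, put $y\triangleq p-v+r-\omega/4$. Replace $w$ and its constraints by an input $u^\circ\in U^\circ(\omega\bar x+y\bar d)$ that does not enter the dynamics. Replace $(w+\omega)^2$ by
$$\big\|u^\circ-\omega\bar u+\omega(D_J^\circ)^T\mathbf 1\big\|^2+(y-\alpha\omega)^2.$$
Since $\tau$ and $\omega$ vanish on $\mathcal R$, the new problem is built on $U^\circ$. It is feasible at every state.

Take $\omega=1$ and eliminate $u^\circ$. The linear terms telescope, and up to a constant the replaced part of the cost in (2) becomes
$$h\sum_{i=0}^{N-1}\big[(y_{i+1})_++\psi(y_{i+1})+\tfrac12y_i^2\big]+\alpha hy_N.$$
For fixed $a$, the last term is $|\alpha|h(v_N-p_N)$ plus a constant, and by (9) it is smallest at $u=0$. The proof of Lemma 5.1 thus applies, with $K$ now depending on $\varphi$.

Proposition 5.1(a) remains valid. Indeed, $y_i\le0$ at $u=0$, a control $u\ge0$ can only lower $y_i$, and $\psi(y)$ and $y^2$ are nonincreasing for $y\le0$. The proof of Proposition 5.1(b) applies with the new $\psi$, with $\frac12y^2$ added to $q$, and with $\beta=2+|\alpha|h$, which is at most $3$ for small $h$.

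Start at $\chi=0$, $\tau=-1/2$, $\omega=1$. Then $\gamma=1/2$ for every odd $N$. The loops with large even $N$ and those with large odd $N$ therefore stay a fixed distance apart, and (iii) fails. ∎

## VI. CONCLUDING REMARKS

Condition (C) of [10] makes the plans and the feedback laws converge, but it does not make the closed-loop trajectories converge. Adding condition (D) does. For constraints that are feasible at every state, Theorem 5.2 shows that no weaker condition on the constraints works for all problems built on them. For example, a soft constraint written as $w\ge y$ alone is covered by (D) and yields a differentiable penalty. The pair $w\ge0$, $w\ge y$ used for exact penalties violates (D) as soon as the input can influence $y$.

Condition (D) is not claimed to be necessary for an individual plant and cost. Our examples place a zero of an impulse response exactly at the end of the horizon, and we do not know whether nonuniqueness can persist under all small perturbations of the data. Divergence has been proved for the scheme (2). The nonuniqueness in Theorems 4.1 and 5.1 belongs to the continuous-time controller and does not depend on any discretization.
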